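# On Balanced Designs, Locally Adaptive Penalties Reach the Minimax Constant with Interactions but Not in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Storlie, Bondell and Reich showed that additive smoothing splines with a data driven local penalty can keep the optimal rate of convergence, and suggested extending such penalties to interactions. We ask whether the optimal rate can be improved to the optimal constant. We consider Gaussian errors, balanced grid designs, Sobolev balls, and mean squared error at the design points. In an additive model the answer is no. However the penalty function is computed from the data, the maximum risk asymptotically exceeds Pinsker's bound by at least a fixed factor greater than one. The answer changes when the model, written in orthogonal Smoothing Spline ANOVA form, contains an interaction that is nonparametric in two or more variables. A data driven local penalty can then match the risk of any given estimator, uniformly over the ball, up to a remainder of smaller order than the minimax rate. In particular it attains the minimax constant.

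*Keywords:* Local Smoothing Parameter, Loco-Spline, Pinsker's Bound, Complete Class, Inflection Points, SS-ANOVA.

*Running title:* Efficiency of Local Penalties.

# 1 Introduction

Consider the regression model

$$y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent $\mathcal N(0,1)$ and $f_0$ belongs to the Sobolev space $\mathcal S^m$ on $[0,1]$, $m\ge1$. A locally penalized spline $\hat f_\lambda$ is the minimizer of

$$\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\int_0^1\lambda(x)\,(f^{(m)}(x))^2dx. \tag{1}$$

A constant $\lambda$ gives the traditional smoothing spline.

Several ways of choosing the function $\lambda$ have been proposed; see Abramovich & Steinberg (1996), Pintore, Speckman & Holmes (2006), and Liu & Guo (2010). The Loco-Spline of Storlie, Bondell & Reich (2008) takes $\lambda=\tau(|\tilde f^{(m)}|+\delta)^{-2\gamma}$, where $\tilde f$ is a pilot estimate. Their Theorem 1 treats additive models. It gives the rate $n^{-2m/(2m+1)}$ for any data driven penalty that is uniformly of that same order. They leave open the leading term of the mean squared error (MSE) and the treatment of interactions. Wang, Du & Shen (2013) later obtained the leading term at interior points for one predictor, a smooth deterministic penalty, and a fixed $f_0$ with $2m$ derivatives.

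The best possible leading term over a Sobolev ball is Pinsker's bound (Pinsker 1980, Nussbaum 1985, Speckman 1985). Horowitz, Klemelä & Mammen (2006) showed that the univariate constant carries over to additive components, and Lin (2000) found the optimal rate with interactions. The traditional smoothing spline misses Pinsker's bound. For the cubic spline with the best fixed $\lambda$, the factor lost is about $1.083$ (Carter, Eagleson & Silverman 1992).

That comparison concerns one family of linear filters. A data driven penalty supplies a whole function of tuning parameters and produces a nonlinear estimator, so it might be expected to close the gap. On balanced grid designs, we show that it cannot do so in an additive model. We also show that it can once the model contains a nonparametric interaction, and that it can then match any other estimator to first order. To our knowledge, these are the first results on the minimax constant for the class of all data driven local penalties.

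Section 2 defines the estimators and the designs. Section 3 states the results. Section 4 constructs the penalty used for interactions, and Section 5 concludes.

# 2 Locally Penalized Splines

We allow any measurable penalty with values in $(0,\infty]$ and $1/\lambda\in L_2$. A *data driven penalty* may depend on the responses in any way that makes the fit measurable. It may also use the sample size and the radius of the Sobolev ball.

## 2.1 One Predictor

Let $t_i=i/q$, $i=1,\dots,q$, and $\|g\|_q^2=q^{-1}\sum_i g(t_i)^2$. For $k=0,\dots,m-1$, let $\mathcal H_k$ be spanned by the orthonormal polynomial of degree $k$ on this grid. Let $\mathcal H_*$ consist of the functions in $\mathcal S^m$ that are orthogonal on the grid to all of these polynomials.

For $u\in L_2$, let $T_1u$ be the vector of grid values of the $f\in\mathcal H_*$ with $f^{(m)}=u$. If $\rho$ is orthogonal to the polynomials, Taylor's formula gives

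$$T_1^*\rho(t)=\frac1q\sum_{i=1}^q\rho_i\frac{(t_i-t)_+^{m-1}}{(m-1)!}. \tag{2}$$

For data on the grid, the residual $y-\hat f_\lambda$ from (1) is such a vector, and the normal equation is

$$\hat f_\lambda^{(m)}=\lambda^{-1}\,T_1^*(y-\hat f_\lambda); \tag{3}$$

compare Theorem 1 of Wang et al. (2013). Thus the penalty controls the size of $\hat f_\lambda^{(m)}$, while its sign must agree with that of the integrated residual.

## 2.2 Multiple Predictors

We use the Smoothing Spline ANOVA (SS-ANOVA) decomposition (Wahba 1990, Gu 2002) with the orthogonal side conditions above. For $\alpha\in\{0,\dots,m-1,*\}^p$, put $\mathcal H_\alpha=\mathcal H_{\alpha_1}\otimes\dots\otimes\mathcal H_{\alpha_p}$, and let $d_\alpha$ be the number of stars in $\alpha$.

A function $f_\alpha\in\mathcal H_\alpha$ is a product of fixed orthonormal polynomials and a function of the starred variables. Differentiating the latter $m$ times in each variable gives $\partial f_\alpha\in L_2([0,1]^{d_\alpha})$.

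A model is a fixed set $\mathcal A$ of indices, and its order is $d=\max_{\mathcal A}d_\alpha$. The additive model consists of all $\alpha$ with at most one nonzero entry. Writing $\|\cdot\|_n$ for the empirical norm on the design, we define

$$\hat f_\lambda=\arg\min_{f=\sum_{\mathcal A}f_\alpha}\ \|y-f\|_n^2+\sum_{\alpha\in\mathcal A:\,d_\alpha\ge1}\int\lambda_\alpha\,(\partial f_\alpha)^2. \tag{4}$$

For the additive model this is the class of estimators studied by Storlie et al. (2008).

We assume throughout that the design is **balanced**, in the following sense.

1. For any $\alpha,\alpha'\in\mathcal A$, the predictors $j$ with $\alpha_j\ne0$ or $\alpha'_j\ne0$ take values in $\{t_1,\dots,t_q\}$, and every combination of their values occurs equally often.
2. $q/n^{1/(2m+1)}\to\infty$.

Examples are equally spaced points for $p=1$ and the square grid for $p=2$. For any fixed $p$, an orthogonal array of strength two with $n=q^2$ is balanced for the additive model. If $m\ge2$, an array of strength four with $n=q^4$ is balanced for the model with all two way interactions.

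On a balanced design the spaces $\mathcal H_\alpha$ are orthogonal for $\|\cdot\|_n$. Hence (4) separates into one problem for each component.

# 3 Asymptotic Properties

Fix $Q>0$. Let $\mathcal F(Q)$ be the set of functions in the model with $\|\partial f_\alpha\|_2^2\le Q$ whenever $d_\alpha\ge1$. Define

$$R_n=\inf_{\check f}\sup_{f_0\in\mathcal F(Q)}E\|\check f-f_0\|_n^2,$$

where the infimum is over all estimators. Let $R_n^{\rm loc}$ be the same infimum over the estimators (4) with data driven penalties. We also consider

$$R_n^{\rm or}=\sup_{f_0\in\mathcal F(Q)}E\inf_\lambda\|\hat f_\lambda-f_0\|_n^2 .$$

This is the risk of an oracle who chooses the penalty after seeing both the data and $f_0$. Pinsker's constant is

$$P_{m,Q}=\{(2m+1)Q\}^{1/(2m+1)}\left\{\frac{m}{\pi(m+1)}\right\}^{2m/(2m+1)}.$$

All proofs are in APPENDIX A.

**Theorem 1.** *Consider the additive model with $p\ge1$ predictors on a balanced design. There is a constant $\kappa_m>0$, depending only on $m$, such that*

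$$\limsup_n n^{2m/(2m+1)}R_n\le pP_{m,Q},\qquad \liminf_n n^{2m/(2m+1)}R_n^{\rm loc}\ge(1+\kappa_m)\,pP_{m,Q}.$$

*Moreover, $\liminf_n n^{2m/(2m+1)}R_n^{\rm or}>0$.*

The bound applies to the Loco-Spline with any pilot, any method of tuning, and any number of reweighting steps. The proof also covers estimators that are limits of fits (4), such as least squares splines of degree $m-1$ with knots chosen from the data.

Now let

$$r_n=\{(\log n)^{d-1}/n\}^{2m/(2m+1)}.$$

**Theorem 2.** *Consider a model of order $d\ge2$ on a balanced design. For every $\epsilon>0$ there are $K<\infty$ and $n_0$ with the following property. For each $n\ge n_0$ and each estimator $\check f$, there is a data driven penalty such that*

$$\big(E\|\hat f_\lambda-f_0\|_n^2\big)^{1/2}\le\big(E\|\check f-f_0\|_n^2\big)^{1/2}+\epsilon\, r_n^{1/2}\qquad\text{for all }f_0\in\mathcal F(Q).$$

*For $d_\alpha=d$, the function $\lambda_\alpha$ is smooth and satisfies $r_n/K\le\lambda_\alpha\le Kr_n$. The remaining penalties are deterministic constants.*

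**Corollary 1.** *Under the conditions of Theorem 2, $R_n\asymp r_n$ and*

$$R_n^{\rm loc}/R_n\to1,\qquad R_n^{\rm or}/R_n\to0 .$$

Both lower bounds of Theorem 1 therefore fail with interactions. For each fixed $\epsilon$, the penalty in Theorem 2 stays within constant multiples of the optimal order, which is the type of condition imposed by Storlie et al. (2008).

# 4 Construction of the Penalty

## 4.1 One Component

Fix a component with $d$ stars, and let $\mathcal V$ be the space of its vectors of design values. On $\mathcal V$ we write $\|\cdot\|$ for $\|\cdot\|_n$. The map $T:\partial f_\alpha\mapsto f_\alpha\in\mathcal V$ is, up to an isometry, the $d$-fold tensor power of $T_1$. Its singular system

$$Te_k=s_k\phi_k,\qquad T^*\phi_k=s_ke_k$$

consists of products of univariate singular values and vectors. We put $T^{-1}\phi_k=e_k/s_k$.

The nonzero univariate singular values lie in $(0,1]$. Give such a value the level $j$ if it lies in $(2^{-m(j+1)},2^{-mj}]$. Let $|k|$ be the sum of the $d$ univariate levels of $k$, so that $s_k\asymp2^{-m|k|}$.

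Put $D_\ell=2^\ell(\ell+1)^{d-1}$. Let $J$ be the least integer with $D_J/n\ge4^{-mJ}$, and set $r=4^{-mJ}$. Then

$$r\asymp D_J/n\asymp r_n,\qquad 2^J=o(q).$$

For an integer $b$, let $\Pi_b$ project onto the $\phi_k$ with $|k|\le J+b$, and let $\tilde\Pi_b$ project onto the corresponding $e_k$.

After projection onto $\mathcal V$, the data are $y=f+\xi$. Here $f=Tu_0$ with $\|u_0\|_2^2\le Q$, and the coordinates of $\xi$ in the basis $\phi_k$ are independent $\mathcal N(0,1/n)$. Write $S_wy$ for the fit with penalty $r/w$, and let $\mathcal W_K=\{w:1/K\le w\le K\}$.

## 4.2 The Rule

The rule uses three constants $a$, $M_0$ and $K$, which are chosen in the proof.

*Algorithm 1.*

1. Form the compact convex set $\mathcal C=\Pi_ay-\mathcal Z$, where
$$\mathcal Z=\{z\in\operatorname{ran}\Pi_a:\ \|T^{-1}z\|_2\le M_0,\ \|T^*z\|_4\le M_0r\}.$$
2. Project $\check f$ onto $\mathcal V$ and then onto $\mathcal C$. Call the result $g$.
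3. Fix a sequence of smooth functions in $\mathcal W_K$ that is $L_1$-dense there. Take its first member $w$ for which $\|S_wy-g\|$ is within $1/n$ of the infimum over $\mathcal W_K$. Set $\lambda_\alpha=r/w$.

The map $w\mapsto S_w$ is $L_1$-continuous, so the rule is well defined and measurable.

The reason step 3 succeeds is as follows. The fitted derivative must still have the sign of the integrated residual. We build a function with this sign whose mean is the desired derivative. Its error is a linear term in the high frequency noise plus a nonlinear distortion. When $d\ge2$, the noise is spread over about $J^{d-1}$ frequency rectangles of different shapes. Products of terms of very different shapes have a much higher level, so $T$ removes the distortion. With one predictor there is only one shape, and this does not occur.

# 5 Conclusions & Further Work

On balanced designs with Gaussian errors, the optimal rate of Storlie et al. (2008) cannot be improved to the optimal constant by any choice of local penalty in the additive model. With a nonparametric interaction, the same kind of penalty loses nothing to first order against any estimator.

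The constant $\kappa_m$ given by our proof is very small, and we have not determined the best one. The gap cannot be large, since the traditional cubic spline already comes within about 8.3% of the bound. Theorem 2 is an existence result with large constants. It does not show that the plug-in rule of the Loco-Spline is efficient. Finding a practical efficient rule, and treating unbalanced designs, remain open.

## APPENDIX A: Proofs

The positive constants $c,C$ depend only on $m$, $p$ and $Q$. Pointwise statements about splines are understood off the grid lines.

Let $\nu\ge4$ be an integer and $h=\nu/q$. A *block* is a set of $(m+1)\nu$ consecutive grid points. For the block starting at $t_{i_0}$, define

$$\Lambda(g)=\nu^{-1}\sum_{i=i_0}^{i_0+\nu-1}\Delta_h^mg(t_i),\qquad \Phi(t)=\nu^{-1}\sum_{i=i_0}^{i_0+\nu-1}N_m\Big(\frac{t-t_i}h\Big).$$

Here $\Delta_h$ is the forward difference and $N_m$ is the cardinal B-spline on $[0,m]$. Then $0\le\Phi\le1$, $\Phi$ vanishes outside the interval spanned by the block, and

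$$\Lambda(g)=h^{m-1}\int\Phi\, g^{(m)},\qquad |\Lambda(g)|\le2^m\nu^{-1}\sum_{\rm block}|g(t_i)|. \tag{A.1}$$

### A.1 The Additive Model

A *window* consists of $2m+4$ adjacent blocks $I_0,\dots,I_{2m+3}$, with functionals $\Lambda_l$. It has $L\nu$ points, where $L=2(m+1)(m+2)$. Let $\mathcal B$ be the set of unimodal sequences $B_i\in[0,1]$ that vanish outside the window and satisfy $\sum B_i\ge\nu$.

The first lemma says that a fit cannot oscillate while staying on one side of the data. Sign conditions on integrated residuals are also central to total variation smoothing (Mammen & van de Geer 1997).

**Lemma 1.** *Let $y,g\in\mathbb R^q$ and $\varsigma>0$. Suppose that on some window*

$$(-1)^l\Lambda_l(g)\ge\varsigma\ \text{ for all }l,\qquad \nu^{-1}\sum_i(y_i-g_i)B_i\ge\varsigma\ \text{ for all }B\in\mathcal B. \tag{A.2}$$

*Then every univariate fit $\hat f=\hat f_\lambda$ to $y$ satisfies*

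$$q^{-1}\sum_{\rm window}(\hat f(t_i)-g_i)^2\ge4^{-m}h\varsigma^2/L.$$

*Proof.* By Cauchy–Schwarz it suffices to show that

$$\nu^{-1}\sum_{\rm window}|\hat f(t_i)-g_i|\ge2^{-m}\varsigma.$$

If $(-1)^l\Lambda_l(\hat f)\le0$ for some $l$, this follows from (A.1). Otherwise, put $\rho=y-\hat f$ and $\psi=T_1^*\rho$. By (3) and (A.1), $\psi$ takes the sign $(-1)^l$ somewhere in the span of each $I_l$. We will find $B\in\mathcal B$ with $\sum\rho_iB_i=0$. The second condition in (A.2) then gives the claim.

Let $m\ge2$. Then $\psi$ is continuous, so it has a zero in the span of $I_{2l}\cup I_{2l+1}$ for each $l=0,\dots,m+1$. Discard the zero for $l=1$. This leaves zeros $z_0<\dots<z_m$ with $z_m-z_0\ge2(m+1)h$. Consider the B-spline given by the divided difference

$$B(x)=(-1)^m(z_m-z_0)\,[z_0,\dots,z_m](x-\cdot)_+^{m-1}.$$

It is unimodal, takes values in $[0,1]$, vanishes outside $[z_0,z_m]$, and has integral $(z_m-z_0)/m\ge2h$. Hence $\sum B(t_i)\ge2\nu-2\ge\nu$. By (2), $\sum\rho_iB(t_i)$ is a multiple of $[z_0,\dots,z_m]\psi$, which is zero.

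Let $m=1$. Now $\psi$ is a step function. Its sign change in $I_0\cup I_1$ gives an index $i$ there and a number $\theta\in[0,1]$ with $\theta\rho_i+\sum_{i'>i}\rho_{i'}=0$. The same holds in $I_4\cup I_5$. Subtracting the two identities gives the required $B$, which equals one on $I_2\cup I_3$. $\square$

Next we introduce Pinsker's prior. Let $h=\nu/q\asymp n^{-1/(2m+1)}$, so that $\nu\to\infty$. Put

$$H(\omega)=(1-|\omega|^m)_+,\qquad \omega_k=2\pi kh,\qquad H_k=H(\omega_k)\ \ (k\ne0),\qquad H_0=0.$$

Let $f$ be a real, centered, stationary Gaussian trigonometric polynomial whose $k$th Fourier coefficient has variance $H_k/\{n(1-H_k)\}$. Observe $y_i=f(t_i)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,q/n)$.

The posterior mean $\mathsf Hy$ multiplies the $k$th discrete Fourier coefficient of $y$ by $H_k$. At every grid point,

$$E(\mathsf Hy-f)(t_i)^2=\frac1n\sum_kH_k\sim\frac{m}{\pi(m+1)nh}. \tag{A.3}$$

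**Lemma 2.** *There is $p_0>0$, depending only on $m$, such that for all large $n$ and every window, (A.2) holds with probability at least $p_0$ for $g=\mathsf Hy$ and $\varsigma=(nh)^{-1/2}$.*

*Proof.* Constants in this proof depend only on $m$. Put

$$V(y)=\max_l|\Lambda_l(\mathsf Hy)|+\sup_{B\in\mathcal B}\Big|\nu^{-1}\sum_i(y-\mathsf Hy)_iB_i\Big|.$$

We first show that $EV(y)\le C\varsigma$. The $k$th coefficient of $\mathsf Hy$ has variance at most $n^{-1}|\omega_k|^{-m}$, and it vanishes unless $0<|\omega_k|<1$. The operator $\Delta_h^m$ multiplies its modulus by at most $|\omega_k|^m$. Hence $E\Lambda_l(\mathsf Hy)^2\le C/(nh)$.

For the second term write $y-\mathsf Hy=\xi+(f-\mathsf Hy)$. By (A.3), the part $f-\mathsf Hy$ contributes at most $C\varsigma$ in expectation. Every $B$ has total variation at most two. Summation by parts and Doob's inequality therefore bound the contribution of $\xi$ by $C\nu^{-1}(\nu q/n)^{1/2}=C\varsigma$. Thus there is a constant $A$ with

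$$\Pr\{V(y)\le(A-1)\varsigma\}\ge1/2.$$

We now construct a deterministic vector that satisfies (A.2). For a nonempty symmetric open set $O\subset\mathbb R$, the real functions with Fourier transform in $C_c^\infty(O)$ are dense in $C[0,L]$. Indeed, a measure on $[0,L]$ that annihilates them has an entire Fourier transform vanishing on $O$, and so is zero.

Let $\chi_0$ be the sinusoid with $\chi_0^{(m)}(s)=c_0\sin\{\pi s/(m+1)\}$, where $c_0>0$ is chosen so that $\int_0^1\Delta_1^m\chi_0=3$. By approximating $\chi_0$, choose $\chi$ with Fourier transform in $C_c^\infty(\{0<|\omega|<1\})$ such that

$$(-1)^l\int_{(m+1)l}^{(m+1)l+1}\Delta_1^m\chi\ge2,\qquad l=0,\dots,2m+3.$$

Obtain $\varphi_1$ by dividing the Fourier transform of $\chi$ by $H$. Then choose $\varphi_2$ with Fourier transform in $C_c^\infty(\{|\omega|>1\})$ such that $\varphi=\varphi_1+\varphi_2$ satisfies $\varphi-\chi\ge2$ on $[0,L]$.

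If the window starts at $z$, put

$$y^0(t)=\varsigma\sum_{j\in\mathbb Z}\varphi\{(t-z+j)/h\}.$$

This is a trigonometric polynomial of degree $O(1/h)=o(q)$, and $\mathsf Hy^0$ is given by the same formula with $\chi$ in place of $\varphi$. Both $\varphi$ and $\chi$ decay rapidly. So for large $n$ we have $(-1)^l\Lambda_l(\mathsf Hy^0)\ge\varsigma$ for all $l$, and $y^0-\mathsf Hy^0\ge\varsigma$ on the window. Also $n\|y^0\|_q^2\to\|\varphi\|_2^2$.

Let $\mathcal E$ be the set of data vectors for which (A.2) holds with $g=\mathsf Hy$. By linearity, $\Pr(y+Ay^0\in\mathcal E)\ge1/2$. The covariance matrix of $y$ is at least $(q/n)I$. Cauchy–Schwarz applied to the likelihood ratio therefore gives, for any vector $v$,

$$\Pr(y\in\mathcal E)\ge\Pr(y+v\in\mathcal E)^2\exp(-n\|v\|_q^2). \tag{A.4}$$

Take $v=Ay^0$ and $p_0=\frac14\exp\{-A^2(\|\varphi\|_2^2+1)\}$. $\square$

*Proof of Theorem 1.* Average the responses at each value of the $j$th predictor. By balance, this gives a univariate problem on the grid with error variance $q/n$. Its regression function is the constant plus the $j$th main effect, and the corresponding part of (4) is the univariate fit to these averages. The total loss is the sum of the $p$ univariate losses minus $(p-1)\bar\varepsilon^2$. The last term has expectation $O(1/n)$.

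*Upper bound.* This is the classical calculation. Suppose $u$ is orthogonal to the trigonometric polynomials of degree at most $k$. Then $u=f^{(m)}$ for a periodic $f$ with

$$\|f\|_2\le(2\pi k)^{-m}\|u\|_2,\qquad \|f'\|_2\le(2\pi k)^{1-m}\|u\|_2.$$

Since $\|T_1u\|_q\le\|f\|_q\le\|f\|_2+\|f'\|_2/q$, the ordered singular values of $T_1$ satisfy

$$s_{2k+2}\le(2\pi k)^{-m}(1+2\pi k/q).$$

Keep the polynomial part of the data, and multiply the $k$th singular coordinate by $(1-h^m/s_k)_+$. The univariate risk is at most

$$Qh^{2m}+\frac{1+o(1)}{\pi nh}\int_0^1(1-\omega^m)^2d\omega .$$

This equals $(1+o(1))P_{m,Q}\,n^{-2m/(2m+1)}$ when

$$h^{2m+1}\sim\frac{m}{\pi(m+1)(2m+1)nQ}. \tag{A.5}$$

*Lower bound.* Fix $Q'<Q$, and choose $h=\nu/q$ to satisfy (A.5) with $Q'$ in place of $Q$. Give the $p$ main effects independent copies of the prior above, and set the constant to zero. By orthogonality, the posterior mean of a main effect given all the data is the univariate posterior mean $\mathsf Hy$.

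Thus, for each univariate fit and any data driven penalty,

$$E\|\hat f-f\|_q^2=E\|\mathsf Hy-f\|_q^2+E\|\hat f-\mathsf Hy\|_q^2 .$$

There are $\lfloor1/(Lh)\rfloor$ disjoint windows. By Lemmas 1 and 2, the last term is at least $(1+o(1))p_04^{-m}/(L^2nh)$. Together with (A.3), this gives

$$E\|\hat f-f\|_q^2\ge(1+\kappa_m+o(1))P_{m,Q'}\,n^{-2m/(2m+1)},\qquad \kappa_m=\frac{\pi(m+1)p_0}{4^m mL^2}.$$

It remains to restrict the prior to $\mathcal F(Q)$. The variable $\|f^{(m)}\|_2^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are $(nh^{2m})^{-1}|\omega_k|^mH_k=O(h)$, and their sum tends to $Q'$. So the prior probability that $f_0\notin\mathcal F(Q)$ is exponentially small in $1/h$.

Every fit satisfies $\|\hat f\|_q\le\|y\|_q$, so the loss has a bounded second moment. The event $f_0\notin\mathcal F(Q)$ therefore contributes $o(1/n)$ to the Bayes risk, uniformly over penalties. Sum over the predictors and let $Q'\uparrow Q$.

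*Oracle bound.* Choose $h=\nu/q\asymp n^{-1/(2m+1)}$ with $c_0^2/(nh^{2m+1})\le Q$. With $\varsigma=(nh)^{-1/2}$, let

$$f_0(\mathbf x)=\varsigma\chi_0\{(x_1-t_1)/h\}.$$

Then $f_0\in\mathcal F(Q)$. Use adjacent windows starting at $t_1$, and take $g=f_0$ in (A.2). The first condition holds on every window for large $n$.

The second condition concerns only the noise. By the maximal inequality used in Lemma 2, it holds with probability at least $1/2$ after $A\varsigma$ is added to the noise on the window, for a suitable constant $A$. By the argument for (A.4), it holds without this shift with probability at least $\frac14e^{-A^2L}$. Lemma 1 applies to all penalties at once, so $R_n^{\rm or}\ge c/(nh)$. $\square$

### A.2 The Singular System

We use the notation of Section 4.1. Put

$$\zeta_b=r^{-1}T^*(I-\Pi_b)\xi,\qquad \theta_b^2=2^{(1-2m)b}.$$

Let $\Sigma_b(x,x')$ be the covariance function of $\zeta_b$, and let $\sigma_b^2(x)=\Sigma_b(x,x)$. Part (iii) below uses a product estimate of a kind familiar in hyperbolic cross approximation (Dũng, Temlyakov & Ullrich 2018). It is the only step that needs $d\ge2$.

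**Lemma 3.**

*(i) For all $\ell\ge0$, $\sum_{|k|\le\ell}e_k(x)^2\le CD_\ell$.*

*(ii) There are a constant $a_1$ and sets $U=U_n\subset[0,1]^d$ with measure tending to one such that, for each fixed $b\ge0$ and all large $n$,*

$$\sum_{J+b<|k|\le J+b+a_1}e_k(x)^2\ge cD_{J+b},\qquad x\in U.$$

*(iii) For fixed $b,b'$, the kernel of $\tilde\Pi_{b'}$ satisfies*

$$\sup_x\int|\tilde\Pi_{b'}(x,x')|\,\Sigma_b(x,x')^2dx'=O(J^{-(d-1)/2}).$$

*Proof.* (i) First take one variable. Let $\Psi=T_1^*\rho$ lie in the span of the $e_k$ of level at most $j$. Then $\|\rho\|_q\le2^{m(j+1)}\|\Psi\|_2$.

Suppose $2^j\le q$, and take an interval $I\ni t$ of length $h=2^{-j}$. On $I$, the terms of (2) with $t_i\notin I$ form a polynomial of degree less than $m$. The sum of the other terms is bounded by $Ch^{m-1/2}\|\rho\|_q\le Ch^{-1/2}\|\Psi\|_2$. Equivalence of norms for polynomials gives

$$\Psi(t)^2\le C2^j\|\Psi\|_2^2.$$

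If $2^j>q$, the same bound follows by using the grid cell containing $t$. Maximizing over $\Psi$ proves (i) for one variable. The general case follows by taking products, since at most $(\ell+1)^{d-1}$ vectors of levels have sum $\ell$.

(ii) Again take one variable. Let $2^j\le q/4$, $\nu=\lfloor q2^{-j}\rfloor$ and $h=\nu/q$. Let $t$ be at distance at least $(m+2)2^{-j}$ from the boundary. Use the block that starts at the first grid point not less than $t-h$.

At least $\nu/4$ of the numbers $(t-t_i)/h$ in the definition of $\Phi$ lie in $[1/4,3/4]$. So $\Phi(t)\ge c$. By (A.1), $\Phi=T_1^*\rho$ with

$$\|\Phi\|_2\le C2^{-j/2},\qquad\|\rho\|_q\le C2^{(m-1/2)j}.$$

Expand $\Phi(t)$ in the $e_k(t)$, and apply Cauchy–Schwarz and (i). By the first bound, the terms of level below $j-a_0$ contribute at most $C2^{-a_0/2}$. By the second, so do the terms of level above $j+a_0$. For a large constant $a_0$, the remaining terms contribute at least $c/2$. Hence

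$$\sum_{j-a_0\le|k|\le j+a_0}e_k(t)^2\ge c2^j.$$

Now let $\ell=J+b$. Multiply these inequalities over the $d$ coordinates, and sum over the vectors $(j_1,\dots,j_d)$ with sum $\ell+da_0+1$ and all entries at least $J/(2d)$. There are at least $c\ell^{d-1}$ such vectors, and each $k$ is counted at most $(2a_0+1)^d$ times. This proves (ii) with $a_1=2da_0+1$, where $U$ consists of the points at distance at least $(m+2)2^{-J/(2d)}$ from the boundary.

(iii) In one variable put $\mathsf k_j(t,t')=\sum_{|k|=j}s_k^2e_k(t)e_k(t')$. By (i),

$$|\mathsf k_j|\le C2^{(1-2m)j},\qquad\|\mathsf k_j(t,\cdot)\|_2\le C2^{(1/2-2m)j}.$$

Using the $L_2$ bound for the larger index, we get

$$\|\mathsf k_j(t,\cdot)\,\mathsf k_{j'}(t,\cdot)\|_2\le C2^{(3/4-2m)(j+j')}\,2^{-|j-j'|/4}.$$

The covariance $\Sigma_b$ is $(nr^2)^{-1}$ times the sum of $\mathsf k_{j_1}\otimes\dots\otimes\mathsf k_{j_d}$ over $\sum j_i>J+b$. Expand its square and use the triangle inequality. The matrix with entries $\prod_i2^{-|j_i-j_i'|/4}$ is symmetric with bounded row sums. Therefore

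$$\|\Sigma_b(x,\cdot)^2\|_2\le\frac{C}{(nr^2)^2}\sum_{\ell>J+b}2^{(3/2-4m)\ell}(\ell+1)^{d-1}=O(2^{-J/2}J^{1-d}),$$

where we used $nr^2\asymp2^{(1-2m)J}J^{d-1}$. By (i), $\|\tilde\Pi_{b'}(x,\cdot)\|_2=O(2^{J/2}J^{(d-1)/2})$. Cauchy–Schwarz completes the proof. $\square$

Integrating (i) shows that at most $CD_\ell$ indices have $|k|\le\ell$. Parts (i) and (ii) also give, for each fixed integer $b$ and all large $n$,

$$\sigma_b^2\le C\theta_b^2\ \text{ everywhere},\qquad \sigma_b^2\ge c\theta_b^2\ \text{ on }U\text{ if }b\ge0. \tag{A.6}$$

The constants here do not depend on $b$.

### A.3 Models with Interactions

The next lemma shows that it is enough to solve the normal equation approximately.

**Lemma 4.** *Let $w\in\mathcal W_K$, $u\in L_2$, $y\in\mathcal V$ and $\psi=r^{-1}T^*(y-Tu)$. If $w\psi-u=v_1+v_2$, then*

$$\|S_wy-Tu\|\le\|Tv_1\|+\frac12\Big(r\int v_2^2/w\Big)^{1/2}.$$

*Proof.* Let $A$ be the operator $v\mapsto T\{(w/r)^{1/2}v\}$. The normal equation is $S_wy=AA^*(y-S_wy)$. It follows that

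$$(I+AA^*)(S_wy-Tu)=T(w\psi-u)=Tv_1+A\{(r/w)^{1/2}v_2\}.$$

Now use $\|(I+AA^*)^{-1}\|\le1$ and $\|(I+AA^*)^{-1}A\|\le1/2$. $\square$

We first reach a target that does not depend on the high frequency noise. Splitting a function of a Gaussian signal into a linear term and an uncorrelated distortion is a device that goes back to Bussgang (1952).

**Lemma 5.** *Let $d\ge2$ and $\delta>0$. There is $b_0$ such that, for each $b\ge b_0$, the following holds with some $K$ and all large $n$. For all nonrandom $u\in L_2$ and $\rho\in\mathcal V$, the data $y=Tu+\rho+(I-\Pi_b)\xi$ satisfy*

$$E\inf_{w\in\mathcal W_K}\|S_wy-Tu\|^2\le\delta rX,\qquad X=1+\|u\|_2^2+\|T^*\rho/r\|_4^4 .$$

*Proof.* Write $\zeta,\sigma,\theta$ for $\zeta_b,\sigma_b,\theta_b$, where $b\ge0$. Put $\mu=T^*\rho/r$ and $\psi=\mu+\zeta$. By (A.6), $E\|\psi\|_4^4\le CX$.

For constants $M'\ge M\ge1$, define

$$\Omega_1=\{x\in U:|u|\le M,\ |\mu|\le M\},\qquad\Omega_2=\{x\in U:|\mu|\le M'\},\qquad u^*=u1_{\Omega_1}.$$

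By Chebyshev's inequality,

$$|\Omega_1^c|\le(M^{-2}+o(1))X,\qquad|\Omega_2^c|\le(M'^{-2}+o(1))X.$$

Here and below, $o(1)$ is uniform in $u$ and $\rho$.

*A function with the sign of $\psi$.* At each $x\in\Omega_2$ set

$$\Gamma_\pm=\frac{1\{\pm\psi>\sigma\}}{\Pr(\pm\psi>\sigma)},\qquad\tau_\pm=E(|\psi|\Gamma_\pm).$$

A standard normal variable conditioned to exceed $t$ has mean at most $t_++1$. Hence $\sigma\le\tau_\pm\le|\mu|+2\sigma$.

Let $u^*_+,u^*_-$ be the positive and negative parts of $u^*$, and put

$$\beta=\frac{C_1M^2}{\theta^2},\qquad v_0=\frac{\beta\sigma^2+\mu u^*-u^*_+\tau_+-u^*_-\tau_-}{\tau_++\tau_-}.$$

The terms involving $u^*$ in the numerator are bounded by $CM^2$. By (A.6), we have $v_0\ge0$ if the constant $C_1$ is large enough. Define

$$G=(u^*_++v_0)\Gamma_+-(u^*_-+v_0)\Gamma_-\ \text{ on }\Omega_2,\qquad G=0\ \text{ elsewhere}.$$

On $\Omega_2$, the ratio $|\mu|/\sigma$ is bounded and $\sigma$ is bounded below. So there is $K_0=K_0(M,b,M')$ such that

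$$|G|\le K_0,\qquad0\le G/\psi\le K_0,$$

where $G/\psi$ is read as zero when $G=0$.

The choice of $v_0$ gives $EG=u^*$ and $E(G\zeta)=\beta\sigma^2$ on $\Omega_2$. Thus

$$G=u^*+\beta\zeta1_{\Omega_2}+Z.$$

Here $Z=0$ outside $\Omega_2$, and $EZ(x)^2\le K_0^2$. Each $Z(x)$ is a function of $\zeta(x)$ that is orthogonal to $1$ and to $\zeta(x)$, so its Hermite expansion starts at degree two. Mehler's formula and (A.6) give

$$|EZ(x)Z(x')|\le CK_0^2\theta^{-4}\Sigma_b(x,x')^2.$$

By Lemma 3(iii), for each fixed $b'$,

$$E\|\tilde\Pi_{b'}Z\|_2^2=\iint\tilde\Pi_{b'}(x,x')\,EZ(x)Z(x')\,dx\,dx'=o(1). \tag{A.7}$$

*The weight.* For $0<\eta<1$, take

$$w=\eta+\eta^{-1}1_{\Omega_1^c}+G/\psi .$$

Then $w\in\mathcal W_K$ with $K=1+\eta^{-1}+K_0$. Also $w\psi-u=v_1+v_2$, where

$$v_1=\beta\zeta+(I-\tilde\Pi_{b'})Z,\qquad v_2=\eta\psi+(\psi/\eta-u)1_{\Omega_1^c}-\beta\zeta1_{\Omega_2^c}+\tilde\Pi_{b'}Z .$$

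We bound the six terms as they enter Lemma 4. We use $w\ge\eta$ everywhere, $w\ge1/\eta$ on $\Omega_1^c$, and $\|T(I-\tilde\Pi_b)\|^2\le4^{-mb}r$. These give

$$\begin{aligned}
E\int(\eta\psi)^2/w&\le C\eta X,\\
E\int_{\Omega_1^c}(\psi/\eta-u)^2/w&\le C\{\eta^{-1}(M^{-1}+o(1))+\eta\}X,\\
r^{-1}E\|T(\beta\zeta)\|^2&\le C4^{-mb}\beta^2\theta^2\le CM^42^{-b},\\
E\int_{\Omega_2^c}(\beta\zeta)^2/w&\le C\eta^{-1}\beta^2(M'^{-2}+o(1))X,\\
r^{-1}E\|T(I-\tilde\Pi_{b'})Z\|^2&\le4^{-mb'}K_0^2,\\
E\int(\tilde\Pi_{b'}Z)^2/w&=o(1).
\end{aligned}$$

The second line uses $E\int_{\Omega_1^c}\psi^2\le(|\Omega_1^c|\,E\|\psi\|_4^4)^{1/2}$. The last line is (A.7).

Choose $\eta$ small, then $M$ large, then $b_0$ large. Given $b\ge b_0$, choose $M'$, then $b'$, and finally $n$ large. Each line is then at most an arbitrarily small fixed multiple of $X$, and Lemma 4 gives the result. $\square$

The target in Algorithm 1 may depend on all of the noise, so Lemma 5 must be made uniform over targets. We do this by averaging over many independent frequency bands. The idea is related to the entropy decrement argument of Tao (2016), although here it takes the form of a martingale bound.

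*Proof of Theorem 2.* We begin with constant penalties. For a component with any positive number of stars, define $J$ and $r$ using that number, and take $\lambda=r$. By Lemma 3(i), the risk is at most

$$Qr/4+n^{-1}\sum_k\min(1,s_k^2/r)\le Cr. \tag{A.8}$$

This is $o(r_n)$ when $1\le d_\alpha<d$. The unpenalized components contribute $O(1/n)$.

Now fix a component with $d_\alpha=d$, and apply Algorithm 1 with a fixed integer $a\ge1$. All bounds below hold for large $n$, uniformly in $f_0\in\mathcal F(Q)$.

*Step 1: the set $\mathcal C$ is close to $f$.* Let $z^\circ=(\Pi_a-\Pi_{-a})\xi$. By Lemma 3(i) and (A.6), both $E\|T^{-1}z^\circ\|_2^2$ and $E\|T^*z^\circ/r\|_4^4$ are at most a constant $C_a$. Thus $\Pr(z^\circ\notin\mathcal Z)\le2C_a/M_0^2$ for $M_0\ge1$.

If $z^\circ\in\mathcal Z$, then

$$\operatorname{dist}(f,\mathcal C)\le\|\Pi_{-a}\xi-(I-\Pi_a)f\|,$$

and the right side has second moment at most $C2^{-a}r$. In any case $\operatorname{dist}(f,\mathcal C)\le\|\Pi_ay-f\|$, which has fourth moment at most $C_a'r^2$. By Cauchy–Schwarz, we can choose $M_0$ so that

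$$E\operatorname{dist}(f,\mathcal C)^2\le C2^{-a}r. \tag{A.9}$$

*Step 2: every point of $\mathcal C$ is close to a fit.* We claim that, for some $K$,

$$E\sup_{g\in\mathcal C}\inf_{w\in\mathcal W_K}\|S_wy-g\|^2\le C2^{-a}r. \tag{A.10}$$

For $z\in\mathcal Z$ we have $\|z\|^2\le\|T^{-1}z\|_2\|T^*z\|_2\le M_0^2r$. The dimension of $\mathcal Z$ is at most $CD_{J+a}$. So $\mathcal Z$ contains a nonrandom $2^{-a}r^{1/2}$-net $\mathcal Z'$ with

$$\log(2|\mathcal Z'|)\le L_1nr,$$

where $L_1$ does not depend on $n$. For $z\in\mathcal Z'$ define

$$g_z=f+\Pi_a\xi-z=Tu_z,\qquad u_z=u_0+T^{-1}(\Pi_a\xi-z).$$

The vector $g_z$ differs from $\Pi_ay-z$ by $(I-\Pi_a)f$, whose norm is at most $2^{-a}(Qr)^{1/2}$. It therefore suffices to prove (A.10) with the supremum taken over the $g_z$.

For each $b\ge a$ we can write

$$y=Tu_z+\rho_{z,b}+(I-\Pi_b)\xi,\qquad\rho_{z,b}=z+(\Pi_b-\Pi_a)\xi.$$

Both $u_z$ and $\rho_{z,b}$ are functions of $\Pi_b\xi$. Let

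$$X_b=\max_{z\in\mathcal Z'}\{1+\|u_z\|_2^2+\|T^*\rho_{z,b}/r\|_4^4\}.$$

The pointwise variance of $T^*(\Pi_b-\Pi_a)\xi/r$ is at most $\sigma_a^2$. By the definition of $\mathcal Z$, we may therefore enlarge $L_1$ so that $EX_b\le L_1$ for all $b\ge a$.

Take $\delta=2^{-a}/L_1$ in Lemma 5, and fix an integer $N\ge2^aL_1$. Start from $b_1=\max(a,b_0)$. For $i=1,\dots,N$, let $K_i$ be the constant of Lemma 5 for $b_i$, and choose $b_{i+1}>b_i$ so that $K_i\theta_{b_{i+1}}^2\le2^{-a}$. Define

$$W_i=\sup_{w\in\mathcal W_{K_i}}\|S_w(I-\Pi_{b_{i+1}})\xi\|,\qquad F_i(z)=\inf_{w\in\mathcal W_{K_i}}\|S_w(f+\Pi_{b_{i+1}}\xi)-g_z\|.$$

Lemma 4 with $u=v_1=0$ gives $W_i^2\le rK_i\|\zeta_{b_{i+1}}\|_2^2$. Hence $EW_i^2\le C2^{-a}r$.

Let $\mathcal G_i$ be the $\sigma$-field generated by $\Pi_{b_i}\xi$, and put $\bar F_i(z)=E\{F_i(z)\mid\mathcal G_i\}$. The variable $W_i$ is independent of $\mathcal G_i$. Applying Lemma 5 conditionally on $\mathcal G_i$, we obtain

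$$\bar F_i(z)^2\le2\delta rX_{b_i}+2EW_i^2.$$

Therefore $E\max_z\bar F_i(z)^2\le C2^{-a}r$.

Every $S_w$ is a contraction, and $g_z$ is $\mathcal G_i$-measurable. So, given $\mathcal G_i$, the variable $F_i(z)$ is a 1-Lipschitz function of $(\Pi_{b_{i+1}}-\Pi_{b_i})\xi$. Note that the Lipschitz constant does not involve $K_i$. The Gaussian concentration inequality (Boucheron, Lugosi & Massart 2013, Theorem 5.5) gives

$$E\big[\exp\{t(F_i(z)-\bar F_i(z))\}\mid\mathcal G_i\big]\le\exp\{t^2/(2n)\},\qquad t\in\mathbb R.$$

Since $F_i(z)$ is $\mathcal G_{i+1}$-measurable, these bounds can be iterated. The average

$$Y(z)=N^{-1}\sum_{i=1}^N\{F_i(z)-\bar F_i(z)\}$$

thus satisfies $Ee^{tY(z)}\le\exp\{t^2/(2Nn)\}$. A union bound yields

$$E\max_{z\in\mathcal Z'}Y(z)^2\le\frac{C\log(2|\mathcal Z'|)}{Nn}\le C2^{-a}r.$$

Finally let $K=\max_iK_i$. For every $i$, the distance from $g_z$ to the fits with $w\in\mathcal W_K$ is at most $F_i(z)+W_i$. Averaging over $i$ gives

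$$\inf_{w\in\mathcal W_K}\|S_wy-g_z\|\le Y(z)+N^{-1}\sum_{i=1}^N\{\bar F_i(z)+W_i\}.$$

The three moment bounds now prove (A.10).

*Step 3: comparison with $\check f$.* Let $\check f_\alpha$ be the projection of $\check f$ onto $\mathcal V$. Projection onto $\mathcal C$ is a contraction, so the target $g$ of Algorithm 1 satisfies

$$\|g-f\|\le\|\check f_\alpha-f\|+\operatorname{dist}(f,\mathcal C).$$

By (A.9) and (A.10), the selected fit satisfies

$$\|S_wy-f\|\le\|\check f_\alpha-f\|+V_\alpha,\qquad EV_\alpha^2\le C2^{-a}r_n,$$

where $V_\alpha$ does not depend on $\check f$. Combine the components using orthogonality, Minkowski's inequality and (A.8). This gives the inequality of the theorem with remainder $(C2^{-a/2}+o(1))r_n^{1/2}$. Choose $a$ large, and enlarge $K$ to account for $r\asymp r_n$. $\square$

*Proof of Corollary 1.* By (A.8), $R_n\le Cr_n$.

For the reverse bound, integrate Lemma 3(ii) with $b=0$. Together with Lemma 3(i), this shows that the number of indices with $J<|k|\le J+a_1$ is of order $D_J$. For a small constant $c'$, all functions $c'n^{-1/2}\sum\pm\phi_k$ on these indices are represented in $\mathcal F(Q)$. Under independent random signs, each coordinate has Bayes risk at least $c/n$. Hence $R_n\ge cD_J/n\ge cr_n$.

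Apply Theorem 2 to an estimator with maximum risk at most $R_n+\epsilon^2r_n$. This gives

$$R_n^{1/2}\le(R_n^{\rm loc})^{1/2}\le R_n^{1/2}+2\epsilon r_n^{1/2}$$

for large $n$. For each $f_0$, we may also apply it to the constant estimator $\check f\equiv f_0$. Since $n_0$ does not depend on $\check f$, this gives $R_n^{\rm or}\le\epsilon^2r_n$ for large $n$. As $\epsilon$ is arbitrary, both limits follow. $\square$
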